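# Learning Instrumental Variables from Non-Gaussianity: No Polynomial Rate under Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Shimizu showed that instrumental variables can be discovered in linear non-Gaussian models by combining tetrad constraints with tests of independence between residuals. Their guarantee concerns the population distribution and needs no bound on the number of hidden variables. We prove that no method can turn it into a polynomial rate of convergence. We construct two models on which their algorithm is correct, which $n$ observations cannot tell apart, and whose causal effects differ by $\exp(-O((\log n)^{24/25}))=n^{-o(1)}$. Each model has four strong candidate instruments, none with a direct effect on the outcome. The errors of the candidates are Laplace up to a vanishing perturbation, and all observed variables have uniformly exponential tails. The tail condition is sharp: under tails $\exp(-|x|^q)$ with $1<q\le2$, the minimax rate is $n^{-1/4}$.

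## 1 CONTRIBUTION

In a LiNGAM model (Shimizu et al., 2006), each vertex of a directed acyclic graph $\mathcal G$ satisfies

$$V_i=\sum_{V_j\in par_{\mathcal G}(i)}\lambda_{ij}V_j+e_i,$$

with independent non-Gaussian errors. We observe a treatment $X$, an outcome $Y$, and candidate instrumental variables (IVs) $W_1,\dots,W_p$ that precede both. Any finite number of further vertices may be hidden. The target is the differential causal effect $\beta$ of $X$ on $Y$.

A known, strong instrument estimates $\beta$ at rate $n^{-1/2}$. Silva and Shimizu (2015) address the case where we do not know which candidates are valid. Their Algorithm 1 returns $\beta$ from the population distribution, provided that a suitable pair of instruments exists and the graph has no *downstream conditional choke point*. They warn that the constraints involved may be difficult to detect in data. We ask how much data any method needs.

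Weak instruments, nearly Gaussian instruments and approximate choke points are obvious sources of difficulty, so we exclude all three by fixed margins. Our main result is that accuracy $\delta$ still requires

$$n\ \ge\ \exp\big(c\,\log^{25/24}(1/\delta)\big)$$

observations, which exceeds every power of $1/\delta$. The cause is an instability of the Darmois–Skitovitch theorem. Two linear forms can share a fixed Laplace source, with coefficients $1$ and $\delta$, and yet be closer to independent than any power of $\delta$.

Section 2 reviews the discovery procedure and earlier work. Section 3 states the instability theorem and derives the lower bound. Section 4 shows that slightly lighter tails restore a polynomial rate. The longer proofs are in the Appendix.

## 2 BACKGROUND

Call a candidate $W$ an *unconfounded instrument* if it affects $X$, has no back-door path to $X$ or to $Y$, and all its directed paths to $Y$ pass through $X$. In that case $\beta=\sigma_{wy}/\sigma_{wx}$, where $\sigma$ denotes covariance.

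Algorithm 1 of Silva and Shimizu searches over pairs $\{W_i,W_j\}$ and conditioning sets. For the empty conditioning set and independent candidates, it checks that

1. both candidates are correlated with $X$;
2. the tetrad $\sigma_{w_ix}\sigma_{w_jy}-\sigma_{w_iy}\sigma_{w_jx}$ vanishes;
3. each candidate is independent of the least-squares residual of $Y$ on that candidate.

We take residuals to be as defined in their Theorem 2. The tetrad can vanish for a confounded pair, and the third check is there to reject such pairs. Neither check rejects a pair whose influence on $X$ and $Y$ passes through one common intermediate vertex, the downstream choke point.

### 2.1 Previous Work

The residual test goes back to Entner et al. (2012), who used it for covariate adjustment. Silva and Shimizu (2017) and Xie et al. (2022) develop the population theory for instruments. The cumulant methods of Schkoda et al. (2024) and Tramontano et al. (2025) take a bound on the number of confounders as input. Delbianco (2026) uses cumulants to test the exclusion restriction for an instrument that is assumed to be unconfounded. Another approach assumes that most candidates are valid (Kang et al., 2016), and can deliver confidence intervals of parametric length (Guo, 2023).

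The closest negative result is that of Genin (2021), who shows that causal orientation in confounded LiNGAM models is not statistically decidable. That result gives no rate for estimating an effect. Anderson et al. (2014) give exponential lower bounds for recovering the mixing matrix in low-dimensional independent component analysis with many sources. Our problem depends on a single column of that matrix, which belongs to a source of fixed law and fixed size.

Stability theorems of Darmois–Skitovitch type, such as those of Mahvari and Kramer (2022, 2024), fix the coefficients and conclude that the sources are nearly Gaussian. We need the other direction, in which one source is fixed and its coefficient is to be bounded. We know of no earlier result that rules out a polynomial bound in this direction.

### 2.2 Directions

Making the confounders Gaussian does not hide them. If the regression of $Y$ on $W$ has bias $\delta$, then the error term of $W$ itself enters the residual with coefficient $-\delta$. This error is far from Gaussian, so it creates a dependence of order $\delta$.

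The confounders must therefore cancel that dependence. At first order in $\delta$, loadings of opposite signs suffice. At second order the loadings are squared, so a *positive* combination of log-characteristic functions would have to be quadratic. For finitely many sources, Linnik's $\alpha$-decomposition theorem says that this forces all of them to be Gaussian (Linnik and Ostrovskii, 1977).

We show that the cancellation can nevertheless be achieved to very high accuracy, at many orders at once. A biased Bernoulli variable has a signed Lévy measure (see Lindner et al., 2018). By Jacobi's transformation of the theta function, a suitable family of rare Bernoulli jumps has weighted Lévy measures whose tails are those of a compound Poisson family *with the sign reversed*. These negative tails absorb the Lévy measure of the Laplace error.

## 3 THEORY

### 3.1 Preliminaries

The residual test rests on the following result (Darmois, 1953; Skitovitch, 1953).

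**Theorem 1 (Darmois–Skitovitch).** *If two linear forms in finitely many independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian.*

Write $a_i$ and $g_i$ for the total causal effects of $W_i$ on $X$ and on $Y$, and $e_i$ for the error term of $W_i$. Let $\kappa_4$ denote the fourth cumulant and $\mathrm{TV}$ the total variation distance. For $1\le q\le2$, let $\mathcal M_q(p,B)$ consist of the zero-mean LiNGAM models of Section 1 that satisfy the following.

- **(A1)** The model is linearly rank-faithful: every rank constraint on its covariance matrix is entailed by the graph.
- **(A2)** At least two candidates are unconfounded instruments.
- **(A3)** $|a_i|\ge1/B$ and $|\kappa_4(e_i)|\ge1/B$ for every $i$.
- **(A4)** $|g_i/a_i-\beta|\le B\,|g_i/a_i-g_j/a_j|$ for all $i\ne j$.
- **(A5)** $E\exp(|V/B|^q)\le2$ for every observed variable $V$.

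Conditions (A1) and (A2) come from Silva and Shimizu. Condition (A3) makes every candidate strong and its error clearly non-Gaussian. Condition (A4) excludes misleading downstream choke points with a margin, since two candidates can then nearly agree on a causal ratio only if it is nearly correct. It holds automatically when all directed paths from candidates to $Y$ pass through $X$.

### 3.2 Hiding a Non-Gaussian Source

Let $e_0$ have the Laplace density $\frac32e^{-3|x|}$, and let $G$ be an independent standard normal variable.

**Theorem 2 (Instability).** *There is an absolute constant $c>0$ with the following property. Let $b>0$ be sufficiently small and put $L=\log(1/b)$. There are $m\le L^{5.1}$ independent, symmetric, non-Gaussian variables $U_j$, independent of $(e_0,G)$, and numbers*

$$\theta_0\in[b/2,b],\qquad|\theta_j|\le\sqrt b,\qquad 0\le v\le b,$$

*such that the linear forms*

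$$\xi=e_0+\sum_{j=1}^mU_j,\qquad r=\theta_0e_0+\sum_{j=1}^m\theta_jU_j$$

*satisfy*

$$\mathrm{TV}\big((\xi,\ r+G),\ (\xi,\ \sqrt{1+v}\,G)\big)\le\exp(-cL^{25/24}).$$

*Moreover, $E\exp(\sum_jU_j)\to1$ as $b\to0$.*

The proof is in the Appendix. In the application, $\xi$ is a candidate instrument, $r+G$ is a residual, and $\theta_0$ is the size of the bias. By symmetry, the last assertion implies that every moment of $\sum_jU_j$ tends to zero. The confounders thus explain a vanishing share of the variance of the candidate.

### 3.3 The Lower Bound

**Theorem 3 (No Polynomial Rate).** *There are absolute constants $B_0$ and $C$ such that the following holds for all large $n$. Put*

$$\delta_n=\exp\big(-C(\log n)^{24/25}\big).$$

*There are two models in $\mathcal M_1(4,B_0)$ whose effects differ by at least $2\delta_n$, and whose laws for $n$ independent observations are within total variation distance $1/n$. In both models:*

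1. *there are at most $(\log n)^5$ hidden variables;*
2. *the candidates are independent, and $X$ is their only child;*
3. *Algorithm 1 of Silva and Shimizu, given the population distribution, returns the correct effect.*

*Consequently, every estimator satisfies*

$$\sup_{\mathcal M_1(4,B_0)}P\big(|\hat\beta-\beta|\ge\delta_n\big)\ge\tfrac12-\tfrac1{2n}.$$

***Proof of Theorem 3.*** Take four independent copies $(\xi_i,r_i)$ of the pair in Theorem 2, with sources $e_{0i}$ and $U_{ij}$. Let $\varepsilon=\exp(-cL^{25/24})$. Let $S_0,S_1,S_2$ be uniform on $[-1,1]$ and $G_1,G_2$ standard normal, all independent. In both models set

$$W_i=\xi_i,\qquad X=W_1+W_2+W_3+W_4+S_0+S_1,\qquad e_Y=S_2+G_1+G_2.$$

The outcome equations are

$$\begin{aligned}
\text{Model 0:}\quad Y&=X+\theta_0S_1+\sum_{i=3,4}\sum_j(\theta_0-\theta_j)U_{ij}+e_Y,\\
\text{Model 1:}\quad Y&=(1+\theta_0)X-\theta_0S_0-\sum_{i=1,2}\sum_j(\theta_0-\theta_j)U_{ij}+e_Y.
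\end{aligned}$$

In Model 0 the errors of $W_1,W_2,W_3,W_4,X$ are $\xi_1,\xi_2,e_{03},e_{04},S_0$. The hidden variables are $S_1$, the $U_{3j}$ and the $U_{4j}$. Thus $W_1$ and $W_2$ are unconfounded instruments, and $\beta=1$.

In Model 1 the two pairs exchange roles, as do $S_0$ and $S_1$, and $\beta=1+\theta_0$. The exchange of $S_0$ and $S_1$ is the ambiguity described by Hoyer et al. (2008).

*The laws are close.* Put $H=X+\theta_0(W_3+W_4+S_1)+S_2$. The two outcomes equal, respectively,

$$H+(G_1-r_3)+(G_2-r_4)\qquad\text{and}\qquad H+(G_1+r_1)+(G_2+r_2).$$

Apply Theorem 2 to each bracket, using the symmetry of $G$. Both observed laws are within $2\varepsilon$ of the law in which $Y=H+\sqrt{1+v}\,(G_1+G_2)$.

Take $L=C'(\log n)^{24/25}$, with $C'$ large enough that $4n\varepsilon\le1/(2n)$. The number of hidden variables is $2m+1\le(\log n)^5$ for large $n$. For $C=2C'$ we have $\theta_0\ge3\delta_n$.

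*The models belong to the class.* Conditions (A2) and (A4) follow from the graphs. We have $a_i=1$ and $\kappa_4(\xi)\to\kappa_4(e_0)=4/27$, which gives (A3). The sources are symmetric and $|\theta_j|\le1$, so $Ee^r\le Ee^\xi\to9/8$. This gives (A5) with an absolute constant. Choose $B_0$ so that (A3) and (A5) hold with room to spare.

For (A1), perturb the edge coefficients. Each covariance minor is a polynomial in them, and the error variances can be absorbed by rescaling the variables. Hence almost every choice of coefficients is rank-faithful. The errors of the observed variables have a joint density, so the observed law is continuous in total variation as a function of the coefficients. A sufficiently small generic perturbation therefore preserves the required bounds and makes every edge coefficient nonzero. It can also avoid any other prescribed null set, including the one excluded in Theorem 2 of Silva and Shimizu.

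*Algorithm 1 is correct.* The candidates are independent, so each equals its residual on the others. Let $W_i$ be confounded, with a hidden parent $U_{ij}$. No linear combination of candidates, subtracted from $Y$, removes both $e_{0i}$ and $U_{ij}$. By Theorem 1, $W_i$ fails the residual test. The valid pair passes all three checks and gives the ratio $\beta$ for every conditioning set.

The last assertion is the usual two-point testing bound. $\Box$

## 4 A PARTIAL REMEDY: LIGHTER TAILS

The hypotheses (A1)–(A4) do support a polynomial rate as soon as the tail exponent exceeds one.

**Theorem 4 (The Tail Condition Is Sharp).** *Fix $1<q\le2$, $p$ and $B$. There is an estimator with $|\hat\beta-\beta|=O_P(n^{-1/4})$ uniformly over $\mathcal M_q(p,B)$, whatever the number of hidden variables. For $p=4$ and $B$ sufficiently large, no estimator has a faster uniform rate.*

The estimator is a sample version of the checks in Section 2. For a pair $(\xi,r)$ with moment generating function $F(s,t)=Ee^{s\xi+tr}$, define

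$$\Delta_R(\xi,r)=\sup_{s,t\in\mathbb C,\ |s|,|t|\le R}|F(s,t)-F(s,0)F(0,t)|.$$

Let $\hat a_i$ and $\hat g_i$ be the least-squares slopes of $X$ and $Y$ on $W_i$. For a radius $R$ depending only on $q$ and $B$, let $\hat\Delta_i$ be the empirical version of

$$\Delta_R(W_i,\,X-\hat a_iW_i)+\Delta_R(W_i,\,Y-\hat g_iW_i).$$

Choose $i\ne j$ to minimize

$$\hat\Delta_i^{1/2}+\hat\Delta_j^{1/2}+|\hat g_i\hat a_j-\hat g_j\hat a_i|,\tag{1}$$

and return $\hat g_i/\hat a_i$.

When $q>1$, the moment generating function of a non-Gaussian error has a complex zero, and no other source can cancel it. That of a Laplace error has only poles, and Theorem 2 places them outside the region that the data can resolve.

## 5 CONCLUSION

At the population level, residual independence can replace both prior knowledge of a valid instrument and a bound on the number of confounders. Its statistical cost depends on the tails. Discovery has rate $n^{-1/4}$ for $1<q\le2$, and no polynomial rate at $q=1$. Since Theorem 3 concerns the entire observed law, better independence tests or higher cumulants cannot avoid it.

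We have not determined the exact rate at $q=1$, and the exponent $24/25$ is not optimized. The construction is asymptotic and makes no claim about moderate sample sizes. It also leaves open the rate under exponential tails when the number of hidden variables is bounded.

## APPENDIX: Supplementary Material

### A. The Construction for Theorem 2

Throughout, $b$ is sufficiently small and $L=\log(1/b)$. Let $K$ be the largest even integer not exceeding $L^{1/24}$, and set

$$M=\lceil L^4\rceil,\qquad D=K^{10}.$$

A quantity is *negligible* if it is $O(e^{-cKL})$ for an absolute $c>0$. Multiplication by a fixed power of $L$ preserves this property. *The square* means the set of real $(s,t)$ with $|s|,|t|\le L$.

The *slope* of a source is its coefficient in $r$. A source $U$ of slope $\theta$ contributes $\log Ee^{i(s+\theta t)U}$ to the log-characteristic function of $(\xi,r)$. We record such contributions by finite signed measures $N$ on pairs $(x,\theta)\in(0,\infty)\times\mathbb R$, writing

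$$\Psi_N(s,t)=2\int\{\cos(x(s+\theta t))-1\}\,dN.$$

For a polynomial $P$, let $N[P]$ be the signed measure $A\mapsto\int_{A\times\mathbb R}P(\theta)\,dN$. Let $\mathcal P$ be the space of polynomials of degree at most $K$ that vanish at zero. Our aim is to arrange that

$$N[P]=0\qquad\text{for every }P\in\mathcal P.\tag{2}$$

This removes the terms of orders $1,\dots,K$ in $t$ from $\Psi_N$.

We use the Chebyshev nodes $\lambda_k=\cos((2k-1)\pi/2K)$, for $1\le k\le K$. They satisfy $\sum_k\lambda_k=0$, $|\lambda_k|\ge1/K$ and $\lambda_1\ge1/2$.

**Lemma 5.** *The space $\mathcal P$ has a basis $P_1,\dots,P_K$ with $P_k(\lambda_j)=\mathbf 1\{j=k\}$. For $\lambda\in[-1,1]$ and $z\in\mathbb C$,*

$$|P_k(\lambda+z)-P_k(\lambda)|\le2K(e^{K^2|z|}-1),\qquad|P_k(z)|\le2Ke^{K^2}(|z|+|z|^K).$$

***Proof of Lemma 5.*** With $T_j$ the Chebyshev polynomials, put

$$P_k(z)=\frac z{K\lambda_k}\Big(1+2\sum_{j=1}^{K-1}T_j(\lambda_k)T_j(z)\Big).$$

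Discrete orthogonality gives the values at the nodes, and $|P_k|\le2K$ on $[-1,1]$. Markov's inequality, $\max|P'|\le(\deg P)^2\max|P|$ on that interval, gives $|P_k^{(j)}|\le2K\cdot K^{2j}$ there. Taylor expansion at $\lambda$ and at $0$ yields the two bounds. $\Box$

**The Bernoulli family.** For $y>0$, define

$$\rho(y)=e^{-2/y-Ky},\qquad\vartheta_k(y)=-b\lambda_k(2Ky/\pi)^2.$$

For every $k\le K$ and every $y\in M^{-1}\mathbb Z\cap(0,L]$, include a source $(I-I')/y$ of slope $\vartheta_k(y)$. Here $I$ and $I'$ are independent Bernoulli variables with odds $\rho(y)$. Its log-characteristic function at $\omega$ is

$$\log\frac{|1+\rho(y)e^{i\omega/y}|^2}{(1+\rho(y))^2}=2\sum_{\ell\ge1}\frac{(-1)^{\ell+1}}\ell\rho(y)^\ell\{\cos(\ell\omega/y)-1\}.\tag{3}$$

Replacing the sum over $y$ by an integral leads to the finite signed measure

$$N_1=M\sum_k\int_0^\infty\sum_{\ell\ge1}\frac{(-1)^{\ell+1}}\ell\rho(y)^\ell\,\delta_{(\ell/y,\ \vartheta_k(y))}\,dy.$$

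The sign in part (ii) of the next lemma is the main point of the construction.

**Lemma 6.** *(i) Uniformly on the square, the contribution of the Bernoulli family differs negligibly from $\Psi_{N_1}$.*

*(ii) The measure $N_1[P_k(\cdot/b)]$ has a density $-h_k$. For $x\ge D$ it satisfies $w(x)/2\le h_k(x)\le2w(x)$, where*

$$w(x)=M\sqrt{\pi/K}\;x^{-3/2}\exp\Big(-2x-\frac{\pi^2x}{4K}\Big).$$

***Proof of Lemma 6.*** (i) Fix $k$ and put $\omega=s+\vartheta_k(y)t$ in (3). The result is a combination, with coefficients $1,1,-2$, of functions

$$f(y)=\log(1+e^{-\alpha/y-\alpha'y}),$$

where $\operatorname{Re}\alpha=2$, $|\operatorname{Im}\alpha|\le L$, $\operatorname{Re}\alpha'=K$ and $|\operatorname{Im}\alpha'|\le bK^2L\le1$.

In the sector $|\arg y|\le1/(2L)$ we have $\operatorname{Re}(\alpha/y+\alpha'y)\ge1/|y|+|y|$. So $f$ is analytic there, with $|f(y)|\le2e^{-1/|y|-|y|}$. Extend $f$ by zero to $y\le0$. In its Fourier integral, rotate the ray of integration to the edge of the sector on which the Fourier kernel decays. This gives

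$$|\hat f(\omega)|\le2\int_0^\infty e^{-1/y-y-|\omega|y/(4L)}\,dy\le2e^{-\sqrt{|\omega|/L}}.$$

By Poisson summation,

$$\sum_{j\ge1}f(j/M)-M\int_0^\infty f=M\sum_{d\in\mathbb Z\setminus\{0\}}\hat f(2\pi Md)=O(Me^{-L^{3/2}}).$$

The grid points beyond $L$ contribute $O(Me^{-KL})$. Both errors are negligible, and remain so after summing over $k$.

(ii) In the $\ell$-th term of $N_1$ substitute $y=\ell/x$, and write $u=K/x$. The Jacobian $\ell/x^2$ cancels the factor $1/\ell$, and $\rho(y)^\ell=e^{-2x-u\ell^2}$. The summand is now even in $\ell$, and it vanishes at $\ell=0$ because $P_k(0)=0$. Hence

$$h_k(x)=\frac{Me^{-2x}}{2x^2}\sum_{j=1}^K\sum_{\ell\in\mathbb Z}(-1)^\ell e^{-u\ell^2}P_k\big(-\lambda_j(2u\ell/\pi)^2\big).$$

For any polynomial $Q$, Poisson summation and completion of the square give

$$\sum_{\ell\in\mathbb Z}(-1)^\ell e^{-u\ell^2}Q(\ell)=\sqrt{\frac\pi u}\sum_{d\in2\mathbb Z+1}e^{-\pi^2d^2/(4u)}\,E\,Q\Big(\frac{i\pi d}{2u}+\frac G{\sqrt{2u}}\Big).$$

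Put $\gamma=\sqrt{2u}/\pi$ and combine the terms $d$ and $-d$. We obtain

$$\frac{h_k(x)}{w(x)}=\sum_{d=1,3,5,\dots}e^{-\pi^2(d^2-1)/(4u)}\;E\sum_{j=1}^KP_k\big(\lambda_j(d+i\gamma G)^2\big).\tag{4}$$

Since $\sum_jP_k(\lambda_j)=1$, Lemma 5 shows that for every complex $\zeta$,

$$\Big|\sum_jP_k(\lambda_j\zeta)-1\Big|\le2K^2(e^{K^2|\zeta-1|}-1).$$

For $x\ge D$ we have $u\le K^{-9}$ and $\gamma\le K^{-9/2}$. Take $\zeta=(d+i\gamma G)^2$.

- If $d=1$, then $|\zeta-1|\le2\gamma|G|+\gamma^2G^2$. This term of (4) is $1+O(K^4\gamma)=1+O(K^{-1/2})$.
- If $d\ge3$, then $|\zeta-1|\le2d^2+\gamma^2G^2$ and $\pi^2(d^2-1)/4\ge2d^2$. This term is $O(K^2\exp(2K^2d^2-2K^9d^2))$.

Thus (4) equals $1+o(1)$, uniformly in $k$ and $x\ge D$. $\Box$

For jumps smaller than $D$ we use the fact that a Gaussian law can absorb a small Lévy measure of either sign. Let $\varphi$ be the centered normal density of variance $K^{-2}$, and let $\|\cdot\|$ denote the total variation norm.

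**Lemma 7.** *Let $\nu$ be a signed measure on $(0,D)$ with $\|\nu\|\le b^{1/3}$. Then*

$$\exp\Big(-\frac{\omega^2}{2K^2}+2\int(\cos x\omega-1)\,\nu(dx)\Big)$$

*is the Fourier transform of an integrable function $f$. There is a symmetric, compactly supported probability density $f^*$ with $\int|f-f^*|=O(e^{-KL/2})$ and $f^*\le(1+b^{1/4})\varphi$.*

***Proof of Lemma 7.*** Let $\tau$ be the sum of $\nu$, its reflection, and $-2\nu((0,D))\delta_0$. It is supported in $[-D,D]$, has total mass zero, and has norm at most $\eta=4b^{1/3}$. The function $f=\sum_{\ell\ge0}\varphi*\tau^{*\ell}/\ell!$ is symmetric, has the stated transform, and integrates to one.

Put $A=K^{3/2}L^{1/2}$ and $T=A/K^2$. Then $AT=KL$ and $AD\le L^{47/48}$, so $\eta e^{AD}=b^{1/3-o(1)}$. For $|z|\le T$ we have $\varphi(z-y)\le\varphi(z)e^{A|y|}$, and therefore

$$|f(z)/\varphi(z)-1|\le\exp(\eta e^{AD})-1=b^{1/3-o(1)}.$$

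In particular $f$ is positive on $[-T,T]$. Also,

$$\int e^{\pm Az}|f(z)|\,dz\le e^{KL/2}\exp(\eta e^{AD}),$$

so $\int_{|z|>T}|f|=O(e^{-KL/2})$. Restrict $f$ to $[-T,T]$ and normalize it to obtain $f^*$. $\Box$

***Proof of Theorem 2.***

*Step 1: the Laplace source.* Give $e_0$ the slope $\theta_0=b\lambda_1$. Its log-characteristic function is

$$-\log(1+\omega^2/9)=2\int_0^\infty(\cos x\omega-1)\frac{e^{-3x}}x\,dx.$$

On the square, the range $x\le b^K$ contributes $O(L^2b^{2K})$, which is negligible. The remaining range corresponds to

$$N_0=\mathbf 1\{x>b^K\}\,\frac{e^{-3x}}x\,dx\otimes\delta_{\theta_0},\qquad\|N_0\|\le KL+1.$$

*Step 2: cancellation for $x\ge D$.* Include the Bernoulli family. For each $k$, also include a symmetric compound Poisson source of slope $b\lambda_k$. Its Lévy density vanishes on $(-D,D)$, and for $x\ge D$ it equals

$$h_k(x)-\mathbf 1\{k=1\}\,e^{-3x}/x.$$

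This is positive by Lemma 6(ii), because $e^{-3x}/x\le w(x)/4$ for $x\ge D$. Let $N_2$ record these $K$ sources.

On $[D,\infty)$ the measure $(N_0+N_2)[P_k(\cdot/b)]$ has density $h_k$, which cancels $N_1[P_k(\cdot/b)]$. The polynomials $P_k(\cdot/b)$ span $\mathcal P$. Hence $(N_0+N_1+N_2)[P]$ vanishes on $[D,\infty)$ for all $P\in\mathcal P$.

*Step 3: cancellation for $x<D$.* Let $\nu_k$ be the restriction to $(0,D)$ of $-(N_0+N_1)[P_k(\cdot/\sqrt b)]$. Put

$$N_3=\sum_k\nu_k\otimes\delta_{\sqrt b\lambda_k},\qquad N=N_0+N_1+N_2+N_3.$$

Then $N_3[P_k(\cdot/\sqrt b)]=\nu_k$, and these polynomials also span $\mathcal P$. So (2) holds on all of $(0,\infty)$.

We have $|\theta_0|/\sqrt b\le\sqrt b$ and $|\vartheta_j(y)|/\sqrt b\le\sqrt b\,(Ky)^2$. Also $\sum_\ell\rho(y)^\ell/\ell\le2e^{-Ky}$. The second bound of Lemma 5 gives

$$\|\nu_k\|\le4Ke^{K^2}\sqrt b\,\Big(KL+1+2KM\int_0^\infty(1+Ky)^{2K}e^{-Ky}\,dy\Big).$$

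The integral is at most $e\,(2K)!/K$, and $K^2=o(L)$. Therefore $\|\nu_k\|\le b^{1/2-o(1)}\le b^{1/3}$.

Apply Lemma 7 to $\nu_k$ to obtain $f_k$ and $f_k^*$. Include a source with density $f_k^*$ and slope $\sqrt b\lambda_k$. This completes the list $U_1,\dots,U_m$.

*Step 4: size of the sources.* We have $m\le KML+2K\le L^{5.1}$, and all slopes have modulus at most $\sqrt b$. Every source is symmetric and nondegenerate. Each has an atom or compact support, so none is Gaussian. For the three families, $\log Ee^U$ is at most

$$\rho(y)e^{1/y}\le e^{-2\sqrt K},\qquad4\int_D^\infty e^xw(x)\,dx=O(Me^{-D}),\qquad b^{1/4}+\frac1{2K^2},$$

respectively. The families have at most $KML$, $K$ and $K$ members, so the bounds sum to $o(1)$. Hence $E\exp(\sum_jU_j)\to1$.

*Step 5: $\Psi_N$ hardly depends on $t$.* First,

$$\int\exp(b^{-1/4}L\,|x\theta|)\,d|N|\le L^{O(1)}.\tag{5}$$

For $N_0$ and $N_2$, the exponent is at most $x$. For $N_3$ it is at most $1$. In the $\ell$-th term of $N_1$ we have $|x\theta|\le bK^2\ell y$, so the exponent is at most $\ell y$, and $\sum_\ell(\rho(y)e^y)^\ell/\ell\le2e^{-y}$. These bounds prove (5).

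Expand $\cos(xs+x\theta t)-\cos(xs)$ in $\theta$ to degree $K$. Each term is integrable by (5), and integrates to zero against $N$ by (2). For $|t|\le L$ the remainder is at most

$$\frac{|x\theta t|^{K+1}}{(K+1)!}\le b^{(K+1)/4}\exp(b^{-1/4}L\,|x\theta|).$$

By (5), $\Psi_N(s,t)-\Psi_N(s,0)$ is negligible on the square.

*Step 6: total variation.* In the joint law of all sources, replace each $f_k^*$ by the signed density $f_k$. By Lemma 7, this changes the laws of $(\xi,r+G)$ and of $(\xi,\sqrt{1+v}\,G)$ negligibly in total variation norm.

Take $v=bK^{-2}\sum_k\lambda_k^2$. Since $\sum_k\lambda_k=0$, the Gaussian factors of the $f_k$ and of $G$ multiply to

$$\Gamma(s,t)=\exp\Big(-\frac{s^2}{2K}-\frac{(1+v)t^2}2\Big).$$

The two signed laws thus have Fourier transforms $\Gamma(s,t)\Phi(s,t)$ and $\Gamma(s,t)\Phi(s,0)$. Here $\Phi$ is the product of $\exp\Psi_{N_3}$ and the characteristic functions contributed in Steps 1 and 2.

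We have $|\Phi|\le\exp(4\|N_3\|)\le2$ everywhere. On the square, $\log\Phi$ differs negligibly from $\Psi_N$, by Step 1 and Lemma 6(i). Step 5 then shows that $\Phi(s,t)-\Phi(s,0)$ is negligible there. Outside the square, the integral of $\Gamma$ is $O(\sqrt K\,e^{-L^2/(2K)})$, which is also negligible. By Fourier inversion, the two signed densities differ by a negligible amount uniformly on $\mathbb R^2$.

It follows that the two true laws differ negligibly on the box $[-KL,KL]^2$. By Step 4, the law of $(\xi,\sqrt{1+v}\,G)$ gives mass $O(e^{-KL})$ to the complement of the box. Both laws are probability measures, so the other also gives negligible mass to the complement. Finally, $KL\ge L^{25/24}/2$. $\Box$

### B. Lighter Tails

The use of complex zeros follows the classical proof of Cramér's decomposition theorem. We need one consequence of the theorems of Hadamard and Marcinkiewicz: a moment generating function that is entire, of finite order and free of zeros belongs to a possibly degenerate Gaussian law (Linnik and Ostrovskii, 1977).

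**Lemma 8.** *Fix $q>1$ and $B$. There are constants $R$ and $C$ with the following property. Let*

$$\xi=U_0+\sum_{j=1}^m\alpha_jU_j,\qquad r=\theta U_0+\sum_{j=1}^m\alpha_j'U_j$$

*be real linear forms in independent centered variables. If $\xi$ and $r$ satisfy the bound in (A5), and $|\kappa_4(U_0)|\ge1/B$, then $\theta^2\le C\,\Delta_R(\xi,r)$.*

***Proof of Lemma 8.*** All constants depend only on $q$ and $B$. By Jensen's inequality, each summand of $\xi$ and $r$ satisfies the same tail bound. The moment generating functions involved are therefore entire, of finite order, and uniformly bounded on compact sets. The tail and cumulant bounds keep $\operatorname{Var}U_0$ away from zero, so $\theta$ is bounded.

The admissible laws of $U_0$ form a weakly compact set, on which weak convergence implies locally uniform convergence of moment generating functions. Each of these functions has a zero. By Hurwitz's theorem, there is an $R_0$ such that each has a zero in $|s|<R_0$.

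Let $F(s,t)=Ee^{s\xi+tr}$ and $R=R_0+1$. Any locally uniform limit of functions $F(\cdot,0)$ equals one at the origin, so it has no zeros on some circle with radius in $[R_0,R]$. By compactness there are $c,t_0\in(0,1)$ such that every admissible $F$ has a circle $\mathcal C$ of this kind on which

$$|F(s,t)|\ge c,\qquad|F(0,t)|\ge\tfrac12\qquad(s\in\mathcal C,\ |t|\le t_0).$$

Write $\Delta=\Delta_R(\xi,r)$. Since $\theta$ is bounded, we may assume $\Delta\le c/4$. On $\mathcal C$, the ratio $Q=F(s,t)/(F(s,0)F(0,t))$ then has a single-valued logarithm of size $O(\Delta)$.

The function $F$ is a product over sources. A factor with $\alpha_j=0$ is also a factor of $F(0,t)$, so it does not vanish. The zeros in $s$ of every other factor have the form $\zeta-\theta_\zeta t$, where $\theta_\zeta$ is the real number $\alpha_j'/\alpha_j$, or $\theta$ for the source $U_0$. None of them crosses $\mathcal C$ while $|t|\le t_0$. Summing over the zeros inside $\mathcal C$, with multiplicity, the argument principle gives

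$$\sum_\zeta\{(\zeta-\theta_\zeta t)^2-\zeta^2\}=\frac1{2\pi i}\oint_{\mathcal C}s^2\,\partial_s\log Q\,ds=-\frac1{\pi i}\oint_{\mathcal C}s\log Q\,ds=O(\Delta).$$

Adding the cases $t=t_0$ and $t=-t_0$ yields $2t_0^2\sum_\zeta\theta_\zeta^2=O(\Delta)$. At least one of these zeros belongs to $U_0$. $\Box$

***Proof of Theorem 4.*** *Upper bound.* By (A3) and (A5), the variances of $e_i$ and $W_i$ are bounded away from zero. The effects $a_i,g_i$ and the population regression slopes are therefore bounded.

On any fixed polydisc, the empirical joint moment generating function has error $O_P(n^{-1/2})$, uniformly over the class. Indeed, Cauchy's formula bounds the supremum by a constant times the mean absolute error on a larger torus, where the pointwise variance is $O(1/n)$. The regression slopes have the same accuracy.

In $X-zW_i$ and $Y-zW_i$, the source $e_i$ has coefficients $a_i-z$ and $g_i-z$. Lemma 8, with a larger $B$, holds simultaneously for all real $z$ in a bounded interval. Hence, for every $i$,

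$$|\hat a_i-a_i|+|\hat g_i-g_i|\le C\hat\Delta_i^{1/2}+O_P(n^{-1/4}).\tag{6}$$

For the pair in (A2), each candidate is independent of its two population residuals, and the tetrad vanishes. So the minimum of (1) is $O_P(n^{-1/4})$.

By (6), the selected pair has all four effects estimated to within $O_P(n^{-1/4})$. Consequently it satisfies $g_ia_j-g_ja_i=O_P(n^{-1/4})$. Conditions (A3) and (A4) now give $\hat g_i/\hat a_i-\beta=O_P(n^{-1/4})$.

*Lower bound.* We use a symmetric splitting, as in lower bounds for overfitted mixtures (Chen, 1995). In the proof of Theorem 3, take instead

$$\xi=e_0+U_1,\qquad r=\theta_0(e_0-U_1),\qquad v=0,$$

with $e_0$ and $U_1$ independent and uniform on $[-1,1]$. Then $E[r\mid\xi]=0$ and $|r|\le2\theta_0$.

Let $r'$ be a conditionally independent copy of $r$ given $\xi$. The $\chi^2$ divergence of $(\xi,r+G)$ from $(\xi,G)$ is $Ee^{rr'}-1=O(\theta_0^4)$. So both $n$-sample laws have Kullback–Leibler divergence $O(n\theta_0^4)$ from a common law.

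For $\theta_0=cn^{-1/4}$ with $c$ small, Pinsker's inequality puts the two laws within total variation distance $1/4$. After the same generic perturbation as before, both models lie in $\mathcal M_q(4,B)$ for every $q\le2$ and all sufficiently large $B$. Their effects differ by at least $\theta_0/2$. $\Box$

**Remarks.** Condition (A3) imposes a non-Gaussianity margin only on the errors of the candidates. The other sources are non-Gaussian, as Silva and Shimizu require, but the $K$ sources of Step 3 are close to Gaussian. Theorem 4 shows that this feature alone does not prevent a polynomial rate.

The construction also needs fourth cumulants of both signs. In the notation of Theorem 2,

$$\operatorname{cum}(\xi,\xi,r,r)=\theta_0^2\kappa_4(e_0)+\sum_j\theta_j^2\kappa_4(U_j),$$

so a common sign would expose the bias at order $\theta_0^2$. Simulations in which every source is Laplace, such as those of Silva and Shimizu (2015), therefore cannot display the phenomenon.
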